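# Safety margins of joint Gaussian chance constraints are concave in the covariance and the squared reliability index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact safety margin of a scalar Gaussian chance constraint is concave in the variance. This makes its linearisation safe, and independent error sources add by root sum square. This work determines what remains of these two rules for a joint constraint of any dimension. For failure risks up to $1/2$, the least weighted sum of safety margins is proved to be jointly concave in the covariance matrix and the squared reliability index. A root-sum-square budget therefore never exceeds the true requirement. In geometric terms, every convex set of Gaussian measure at least $1/2$ contains a scaled Cartesian product of convex sets with prescribed measures, which gives a reverse form of Ehrhard's inequality. The scaling and the threshold $1/2$ are sharp. Two transcriptions follow. The first is the largest one that is convex in the mean and covariance and exact at a reference covariance. The second covers $N$ Gaussian error sources with unknown dependence, at the price of a factor $N$ in risk whatever the number of constraints.

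**Keywords:** Joint chance constraints · Safety margins · Transcription methods · Ehrhard's inequality · Heat flow

## 1 Introduction

A trajectory designed under uncertainty keeps a margin from each of its constraints, and each margin costs fuel. The margins depend on the covariance, which gathers several error sources and changes with the feedback law. Both error budgeting and feedback design thus rely on the way margins vary with the covariance.

For one linear constraint, the exact margin is a multiple of the standard deviation [1]. Its square is additive over independent sources. Its tangent with respect to the variance is a safe upper bound, a fact used in covariance steering [2].

For $d$ simultaneous constraints, Caleb et al. [3] give two general transcriptions, one based on the spectral radius of the covariance and one on its diagonal. They disagree on how sources combine: the squared cost of the first is subadditive in the covariance, and that of the second is superadditive. Since both are conservative, neither reveals which behaviour belongs to the constraint itself. *Does the exact margin of a joint constraint obey a root-sum-square inequality, and in which direction?*

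In this work, we show that it is always superadditive for risks up to $1/2$. This follows from a concavity theorem in which the risk level varies together with the covariance. The closest earlier result known to us is the monotonicity theorem of Fogarty [4], which becomes a limiting case.

Section 2 sets the notation and recalls earlier results. Section 3 states the concavity theorem and its geometric form. Section 4 derives transcriptions and cost bounds, Section 5 gives two closed-form examples, and Section 6 concludes.

## 2 Background

The symbol $\preceq$ denotes the componentwise order on vectors. Inequalities between symmetric matrices are inequalities of quadratic forms. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mu$ for the standard Gaussian measure in any dimension. *Weights* are positive numbers $\lambda_1,\dots,\lambda_N$ with sum 1.

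For $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, let
$$F(\Sigma,b)=\mathbb P(x\preceq b),\qquad h(\Sigma,b)=\Phi^{-1}(F(\Sigma,b)).$$
The number $h$ is the generalised reliability index [5]. If $y\sim\mathcal N(\bar y,\Sigma)$, the chance constraint $\mathbb P(y\preceq0)\ge1-\beta$ reads $F(\Sigma,-\bar y)\ge1-\beta$.

For $0<\beta\le1/2$, put $\tau=\Phi^{-1}(1-\beta)^2$. Given a price vector $c$ with positive entries, define the set of safe margins and the least margin cost by
$$S(\Sigma,\tau)=\{b: F(\Sigma,b)\ge\Phi(\sqrt\tau)\},\qquad m_c(\Sigma,\tau)=\min_{b\in S(\Sigma,\tau)}c^{\mathrm T}b. \tag{1}$$
When $c$ contains the Lagrange multipliers of the nominal problem, $m_c$ is the first-order cost of the margins.

The set $S(\Sigma,\tau)$ is non-empty, closed, upward closed and contained in $[0,\infty)^d$. It is convex by log-concavity [6]. Moreover, $S(s^2\Sigma,\tau)=sS(\Sigma,\tau)$ for $s>0$.

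### 2.1 Existing transcriptions

For $d=1$, the condition of Blackmore et al. [1] gives $m_c=c\sqrt{\tau\Sigma}$.

Let $\Psi_d^{-1}(\beta)$ be the square root of the $(1-\beta)$-quantile of the $\chi^2_d$ distribution. The spectral radius and first-order transcriptions of Caleb et al. [3] have the respective costs
$$\Psi_d^{-1}(\beta)\sqrt{\lambda_{\max}(\Sigma)}\sum_ic_i,\qquad \Psi_d^{-1}(\beta)\sum_ic_i\sqrt{\Sigma_{ii}}.$$
Risk allocation [7] optimises the individual margins, but under Boole's inequality. All these costs are upper bounds on $m_c$.

### 2.2 Gaussian comparison inequalities

Ehrhard [8] proved that non-empty convex sets satisfy
$$\Phi^{-1}\Big(\mu\big(\textstyle\sum_j\lambda_jK_j\big)\Big)\ge\sum_j\lambda_j\Phi^{-1}(\mu(K_j)).$$
Hence $h(\Sigma,\cdot)$ is concave for $\Sigma>0$. From this, Fogarty [4] deduced that decreasing the covariance of a centred Gaussian vector cannot lower the probability of a closed convex set, provided that this probability is at least $1/2$.

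Mulgund [9, 10] showed that the regular simplex minimises $F(\Sigma,b)$ over correlation matrices when all the $b_i$ are equal. These results give monotonicity in $\Sigma$ and an extremal case. They do not address curvature in $\Sigma$.

## 3 Concavity of the least margin cost

For a scalar constraint, $h^2=b^2/\Sigma$ is jointly convex. For $d$ constraints, the level sets of $F(\Sigma,\cdot)$ are curved, which forces $d-1$ directions of concavity. The first result states that there are no others.

**Theorem 1** (Curvature of the reliability index). *If $\Sigma>0$ and $F(\Sigma,b)>1/2$, the Hessian of $h^2$ with respect to $(\Sigma,b)$ has exactly $d-1$ negative eigenvalues.*

Proofs are collected in Appendix A. Optimising the margins absorbs these $d-1$ directions, which leads to the main result.

**Theorem 2** (Concavity and splitting of margins). *The function $m_c$ is jointly concave on $\{\Sigma\ge0,\ \tau\ge0\}$. Equivalently, for all weights, all $\Sigma_j\ge0$ and all $\tau_j\ge0$,*
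$$S\Big(\sum_j\lambda_j\Sigma_j,\ \sum_j\lambda_j\tau_j\Big)\subset\sum_j\lambda_jS(\Sigma_j,\tau_j). \tag{2}$$
*For fixed $\tau>0$, it is strictly concave on positive definite matrices.*

**Theorem 3** (Root-sum-square inequality). *For all $\tau\ge0$ and $\Sigma_j\ge0$,*
$$m_c\Big(\sum_j\Sigma_j,\tau\Big)^2\ge\sum_jm_c(\Sigma_j,\tau)^2 .$$
*If $\tau>0$ and all $\Sigma_j>0$, equality holds if and only if the $\Sigma_j$ are proportional.*

**Remark 1.** The condition $\beta\le1/2$ is necessary, since $\Phi^{-1}(1-\beta)\sqrt\Sigma$ is strictly convex for $\beta>1/2$. The optimisation in (1) is also necessary. At $\beta=5\%$, the least *common* margin is $1.645$ for both $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, but only $1.382$ at their midpoint.

Because (2) contains no constant depending on $d$, it extends to all convex sets.

**Theorem 4** (Product sets in a convex set). *Let $K\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ be closed and convex, with $\mu(K)\ge\Phi(\sqrt\tau)$. If $\tau_j\ge0$ and $\sum_j\lambda_j\tau_j\le\tau$, there are closed convex sets $K_j\subset\mathbb R^{n_j}$ such that*
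$$\sqrt{\lambda_1}K_1\times\dots\times\sqrt{\lambda_N}K_N\subset K,\qquad \mu(K_j)\ge\Phi(\sqrt{\tau_j}).$$
*If $\sum_j\lambda_j\tau_j>\tau$, the conclusion fails for some half-space $K$.*

**Remark 2.** Let $K$ be closed and convex with $\mu(K)\ge\Phi(\sqrt\tau)$. Theorem 4 has the following two consequences.

(a) If $K\subset\mathbb R^n$ and $\sum_j\lambda_j\tau_j\le\tau$, then $K$ contains a combination $\sum_j\lambda_jK_j$ of closed convex sets with $\mu(K_j)\ge\Phi(\sqrt{\tau_j})$. This reverses Ehrhard's inequality, with the quadratic mean of the indices in place of their arithmetic mean.

(b) If $K\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $0\le r\le\sqrt\tau$, then
$$\mu\{x_1:\ (x_1,x_2)\in K\text{ for all }|x_2|\le r\}\ge\Phi\big(\sqrt{\tau-r^2}\big).$$
The case $r=0$ is the covariance comparison of Fogarty [4].

## 4 Transcription methods and cost bounds

### 4.1 Linearisation about a reference covariance

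Fix $\Sigma_0>0$. Let $g_b$ and $H_b$ be the gradient and Hessian of $F(\Sigma_0,\cdot)$ at $b$.

**Theorem 5** (Tangent transcription). *Let $0<\beta<1/2$ and consider the condition*
$$g_b^{\mathrm T}(\bar y+b)\le\tfrac12\operatorname{tr}[H_b(\Sigma-\Sigma_0)]\quad\text{for all }b\text{ with }F(\Sigma_0,b)=1-\beta. \tag{3}$$

(a) *For every $\Sigma\ge0$, it implies $F(\Sigma,-\bar y)\ge1-\beta$.*

(b) *For $\Sigma=\Sigma_0$, it is equivalent to this chance constraint.*

(c) *Every convex set of pairs $(\bar y,\Sigma)$ with properties* (a) *and* (b) *is contained in the convex set defined by* (3).

For $d=1$, this is the tangent-line constraint of [2]. For $d>1$, it is an infinite family of linear inequalities, and we make no claim about the cost of enforcing it. A single evaluation of $g_b$ and $H_b$ already bounds the margin cost at every covariance and risk level.

**Proposition 1.** *Let $h_0=h(\Sigma_0,b)>0$ and $c=g_b$. For all $\Sigma\ge0$ and $\tau\ge0$,*
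$$m_c(\Sigma,\tau)^2\le-\operatorname{tr}(H_b\Sigma)\Big[c^{\mathrm T}b+\frac{\phi(h_0)}{h_0}(\tau-h_0^2)\Big]. \tag{4}$$

For $d=1$, (4) is an identity. At $\Sigma=\Sigma_0$, it complements the lower bound given by the concavity of $h(\Sigma_0,\cdot)$:
$$m_c(\Sigma_0,\tau)\ge c^{\mathrm T}b+\phi(h_0)(\sqrt\tau-h_0). \tag{5}$$

### 4.2 Error sources with unknown dependence

The matrix $\sum_j\Sigma_j/\lambda_j$ bounds the covariance of a sum of errors with unknown correlations. This is the inequality behind covariance intersection [11]. The next result turns it into a bound on the failure risk, even when the sum is not Gaussian.

**Theorem 6** (Dependence-free transcription). *Let $y=\bar y+x_1+\dots+x_N$, where $N\ge2$, $x_j\sim\mathcal N(0,\Sigma_j)$, and the joint law of the $x_j$ is arbitrary. For all weights and all $\beta\in(0,1)$,*
$$F\Big(\sum_j\Sigma_j/\lambda_j,\,-\bar y\Big)\ge1-\frac\beta N\implies\mathbb P(y\preceq0)\ge1-\beta .$$
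*For $N=2$ and $\beta\le1/2$, equality can hold on both sides.*

The left-hand side uses the exact joint probability, so no union bound over the $d$ constraints is involved.

## 5 Numerical application

The values below are rounded evaluations of closed-form expressions.

### 5.1 Budget for two error sources

Take $d=2$, $c=(1,1)^{\mathrm T}$ and $\beta=5\%$. Two independent standard normal sources act along $(1,1)^{\mathrm T}$ and $(1,-1)^{\mathrm T}$, so that the total covariance is $2I$. By symmetry and convexity, equal margins are optimal in each case.

**Table 1.** Margin costs for two sources.

| Method | Source 1 | Source 2 | Root sum square | Both sources |
|---|---|---|---|---|
| Spectral radius [3] | 6.92 | 6.92 | 9.79 | 6.92 |
| First-order [3] | 4.90 | 4.90 | 6.92 | 6.92 |
| Exact, $m_c$ | 3.29 | 3.92 | 5.12 | 5.53 |

The root-sum-square rule appears pessimistic under the first method and exact under the second. For the true constraint it is optimistic, as Theorem 3 requires. The best use of a budget of $5.12$ leaves a risk of $6.9\%$.

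### 5.2 Extrapolation to smaller risks

Take $d=25$, $\Sigma=I$ and equal prices. The exact margin per constraint is $\Phi^{-1}((1-\beta)^{1/25})$. Table 2 compares it with (4) and (5), both built from a single evaluation at $\beta=5\%$.

**Table 2.** Margin per constraint for $d=25$.

| $\beta$ | Lower bound (5) | Exact | Upper bound (4) | First-order [3] |
|---|---|---|---|---|
| $5\times10^{-2}$ | 2.87 | 2.87 | 2.87 | 6.14 |
| $10^{-2}$ | 3.33 | 3.35 | 3.38 | 6.66 |
| $10^{-3}$ | 3.84 | 3.94 | 4.03 | 7.25 |

In this example, the upper bound stays within $3\%$ of the exact margin after a fifty-fold reduction of the risk.

## 6 Conclusion

For risks up to $1/2$, the least margin cost of a joint Gaussian chance constraint has the same joint concavity as the scalar expression $\sqrt{\tau\Sigma}$. Linearisation in the covariance remains safe in every dimension, whereas the root-sum-square rule becomes a lower bound. The same property yields sharp product sets inside convex sets and a risk bound for dependent Gaussian sources.

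Two questions remain open. One is the efficient enforcement of (3). The other is whether, when all $\tau_j=\tau$, the sets in Theorem 4 can be chosen independently of the weights.

## A Appendix

**Proof of Theorem 1.** We study a bilinear form built from the derivatives of $F$ up to order four. Its sign pattern is modelled on the degree-two Hodge–Riemann relations for polytopes of McMullen [12] and Timorin [13], although those results are not used. We propagate signs with a tensor maximum principle in the manner of Hamilton [14]. Borell [15] used the heat flow to prove Ehrhard's inequality itself.

*Step 1: the bilinear form.* Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in $\zeta\in\mathbb R^d$. For a smooth function $f>0$ and a point $b$, define on $\mathcal P_2$
$$B(p,q)=(pq)(\partial)f(b),\qquad B[p]=B(p,p).$$
Put $a=\nabla\log f$ and $P=-\nabla^2\log f$. Then
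$$B[\kappa+v^{\mathrm T}\zeta]=f\,[(\kappa+a^{\mathrm T}v)^2-v^{\mathrm T}Pv]. \tag{6}$$
Suppose $P>0$. Then $B$ is non-degenerate on $\mathcal P_1$ with $d$ negative eigenvalues, and $\mathcal P_2=\mathcal P_1\oplus\mathcal P_1^\perp$.

For a symmetric matrix $A$, let $p_A$ be the element of $\mathcal P_1^\perp$ with quadratic part $\frac12\zeta^{\mathrm T}A\zeta$. Using the Frobenius inner product, define a self-adjoint operator $R$ on symmetric matrices by $\langle RA,A'\rangle=B(p_A,p_{A'})$. If $\psi=p_A(\partial)f$, with the coefficients of $p_A$ frozen at $b$, then
$$\psi(b)=0,\qquad\nabla\psi(b)=0,\qquad\nabla^2\psi(b)=2RA. \tag{7}$$

When $B$ is non-degenerate on $\mathcal P_k$, define $p_k\in\mathcal P_k$ and the Christoffel sum $C_k$ by
$$B(p_k,q)=q(0)\ \text{ for all }q\in\mathcal P_k,\qquad C_k=p_k(0).$$
In any orthogonal basis $(\pi_\nu)$ of $\mathcal P_k$, we have $C_k=\sum_\nu\pi_\nu(0)^2/B[\pi_\nu]$. Dilating the argument of $f$ only rescales $\zeta$, so it preserves $C_k$ and the sign of $R$ at corresponding points.

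If $f=\prod_if_i(b_i)$, the products of the one-dimensional orthogonal polynomials form an orthogonal basis, and their values $B[\cdot]$ multiply. A product of two polynomials of degree one thus has a positive value. Hence $R>0$ for $f$ whenever $R>0$ for each factor.

*Step 2: the scalar case.* For $f=\Phi$ at the point $h$, put
$$J_0=\Phi,\qquad J_1=\phi+h\Phi,\qquad J_2=h\phi+(1+h^2)\Phi .$$
These are positive, since $J_k=\int_{-\infty}^h(h-z)^k\phi(z)\,dz$. The first four derivatives of $\Phi$ are $\phi$, $-h\phi$, $(h^2-1)\phi$ and $(3h-h^3)\phi$. Substitution gives
$$p_0=\frac1{J_0},\qquad p_1=\frac{\zeta+h}{J_1},\qquad p_2=\frac{(\zeta+h)^2+1}{J_2}.$$
Write $\Lambda_k(u)=p_k(0)$ as a function of $u=\Phi(h)\in(0,1)$. From $dJ_k/dh=kJ_{k-1}$ for $k=1,2$, we obtain
$$\Lambda_1'=\frac1{J_1^2},\qquad\Lambda_2'=-\frac2{J_2^2},\qquad\Lambda_2-\Lambda_1=\frac{\phi}{J_1J_2},\qquad\Lambda_2''=\frac{2(\Lambda_2')^2}{\Lambda_2-\Lambda_1}. \tag{8}$$
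Each $\Lambda_k$ tends to 1 as $u\to1$, and $\Lambda_2$ decreases from $+\infty$ to 1. Since $p_2-p_1\in\mathcal P_1^\perp$ and $B[p_2-p_1]=\Lambda_2-\Lambda_1>0$, we have $R>0$ for $f=\Phi$.

*Step 3: strict log-concavity.* The Brascamp–Lieb inequality [16] states that $\operatorname{Var}g\le\mathbb E[\nabla g^{\mathrm T}(\nabla^2V)^{-1}\nabla g]$ under a probability density $e^{-V}$ with $\nabla^2V>0$.

Let $f(b)=\mathbb Ee^{-U(b-x)}$, where $x\sim\mathcal N(0,\Gamma)$, $\Gamma>0$, and the Hessian of $U$ satisfies $0<U''\le\alpha I$. Let $\tilde{\mathbb E}$ refer to the law of $x$ reweighted by $e^{-U(b-x)}$. Then $P=\tilde{\mathbb E}U''-\widetilde{\operatorname{Cov}}(\nabla U)$, so
$$P\ge\tilde{\mathbb E}\big[U''-U''(U''+\Gamma^{-1})^{-1}U''\big]=\tilde{\mathbb E}\big[((U'')^{-1}+\Gamma)^{-1}\big]\ge\frac{\tilde{\mathbb E}U''}{1+\alpha\|\Gamma\|}. \tag{9}$$
Take $U(b)=-\sum_i\log\Phi(b_i/\sqrt\varepsilon)$ and $\Gamma=\Sigma-\varepsilon I$, with $\varepsilon$ small. Since $0<-(\log\Phi)''<1$, it follows that $P>0$ for $f=F(\Sigma,\cdot)$ whenever $\Sigma>0$.

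*Step 4: evolution of $R$.* For $T>0$, let $\Box=\partial_t-\frac12\operatorname{tr}(T\nabla^2)$. Write $T=\sum_\ell\xi_\ell\xi_\ell^{\mathrm T}$, and let $D_\ell$ be the derivative in $b$ along $\xi_\ell$. Suppose that $\Box f=0$ and $P>0$. Then $\Box B=0$, and
$$(D_\ell B)(p,q)=B\big(p,(\xi_\ell^{\mathrm T}\zeta)q\big)\qquad(p\in\mathcal P_2,\ q\in\mathcal P_1). \tag{10}$$
Fix $A$, and let $D$ be $\partial_t$ or $D_\ell$. Differentiating the orthogonality relations shows that $Dp_A\in\mathcal P_1$ satisfies $B(Dp_A,q)=-(DB)(p_A,q)$ for $q\in\mathcal P_1$. Therefore
$$D\langle RA,A\rangle=(DB)[p_A],\qquad D^2\langle RA,A\rangle=(D^2B)[p_A]-2B[Dp_A],$$
and $\Box\langle RA,A\rangle=\sum_\ell B[D_\ell p_A]$.

Write $D_\ell p_A=\kappa+v^{\mathrm T}\zeta$. By (6), (7) and (10), $\kappa+a^{\mathrm T}v=0$ and $fPv=2(RA)\xi_\ell$. Thus
$$\Box\langle RA,A\rangle=-4\operatorname{tr}\big[T(RA)(fP)^{-1}(RA)\big]. \tag{11}$$

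We use (11) through the following comparison. On the product of $[0,t_1]$ with a closed ball, suppose that
$$|\Box\langle RA,A\rangle|\le L\,|RA|\,|A|\quad\text{for all }A. \tag{12}$$
Let $\omega$ be a smooth scalar function with $\Box\omega<-L|\omega|$. If $R>\omega\,\mathrm{Id}$ at $t=0$ and on the lateral boundary, then $R>\omega\,\mathrm{Id}$ throughout.

Indeed, at a first point of contact there is a unit matrix $A$ with $RA=\omega A$. The function $\langle RA,A\rangle-\omega$ reaches zero there for the first time, so its image under $\Box$ is non-positive. By (12), this image is at least $-L|\omega|-\Box\omega>0$, a contradiction.

*Step 5: $R\ge0$ for $f=F(\Sigma,\cdot)$.* To obtain (12) on all of $\mathbb R^d$, we start from logistic data. Let $s(u)=1/(1+e^{-u})$ and $w=s(1-s)=-(\log s)''$. Put $s_i=s(b_i)$, $W=\operatorname{diag}(w(b_i))$ and, for $x\sim\mathcal N(0,\Sigma)$,
$$f(t,b)=\mathbb E\prod_is(b_i-\sqrt t\,x_i)=\Big(\prod_is_i\Big)\,\mathbb E\prod_i\frac1{s_i+(1-s_i)e^{\sqrt t\,x_i}}. \tag{13}$$
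Then $\Box f=0$ with $T=\Sigma$.

Fix $t_1>0$. Call a function *tame* if, written in the variables $(t,s_1,\dots,s_d)$, it extends continuously to $[0,t_1]\times[0,1]^d$ together with all its $s$-derivatives. The last expectation in (13) is tame and bounded away from zero, because each denominator lies between $e^{-\sqrt t|x_i|}$ and $e^{\sqrt t|x_i|}$.

Since $\partial_{b_i}=s_i(1-s_i)\partial_{s_i}$, the vector $a$ is tame. For the same reason, the $b$-gradient and the $b$-Hessian of a tame function equal $W$ times a tame vector or matrix. In particular, $P=WM$ with $M$ tame.

Both $\log s$ and $\log w$ are 1-Lipschitz. Applying (9) with $U=-\sum_i\log s(b_i)$ therefore gives $P\ge\delta_0W$ on $[0,t_1]\times\mathbb R^d$, for some $\delta_0>0$. Hence $\det M\ge\delta_0^d$, and $P^{-1}W=M^{-1}$ is bounded.

Now write $p_A=\frac12\zeta^{\mathrm T}A\zeta+v^{\mathrm T}\zeta+\kappa$. Then $\psi/f=\chi+v^{\mathrm T}a+\kappa$, where $\chi=\frac12\langle A,aa^{\mathrm T}-P\rangle$ is tame and linear in $A$. By (7),
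$$v=P^{-1}\nabla\chi=O(|A|),\qquad \frac{2RA}f=\nabla^2\chi+\sum_iv_i\nabla^2a_i=W\,O(|A|),$$
uniformly on $[0,t_1]\times\mathbb R^d$. Thus $R$ is bounded and $(fP)^{-1}(RA)=O(|A|)$. By (11), condition (12) holds with a single constant $L$.

In one dimension, orthogonalisation shows that the monic quadratic in $\mathcal P_1^\perp$ has value $B[\cdot]=fP\,[2P-(\log P)'']$. For $f=s$, this is $4sw^2>0$. By Step 1, $R>0$ at $t=0$.

Apply the comparison on large balls with $\omega=-\eta e^{L't}(1+|b|^2)$, where $\eta>0$ and $L'>L+\operatorname{tr}T$. Letting $\eta\to0$ gives $R\ge0$. Since $t_1$ is arbitrary, this holds for all $t$.

Finally, $b\mapsto f(t,\sqrt t\,b)$ is the convolution of the $\mathcal N(0,\Sigma)$ density with $\prod_is(\sqrt t\,b_i)$. As $t\to\infty$, it converges to $F(\Sigma,\cdot)$ with all its derivatives. The limit has $P>0$ by Step 3, so the inequality $R\ge0$ passes to it.

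*Step 6: $R>0$ for $f=F(\Sigma,\cdot)$.* In this step and the next, take
$$T=\Sigma-\varepsilon I>0,\qquad f(t,b)=F(\varepsilon I+tT,b),\qquad0\le t\le1 .$$
Then $R\ge0$ by Step 5, and $R>0$ at $t=0$ by Steps 1 and 2. On the unit ball centred at any point $b_0$, condition (12) holds by compactness.

Let $\Theta=(1-|b-b_0|^2)^2$. The function $\frac12\operatorname{tr}(T\nabla^2\Theta)$ is positive near the boundary of the ball, so it is at least $-L_1\Theta$ on the ball for some $L_1>0$. The comparison applies to
$$\omega=\delta_1e^{-L't}\Theta-\eta e^{L't},$$
with $L'>L+L_1$ and $\delta_1>0$ small, independently of $\eta$. Letting $\eta\to0$ gives $R>0$ at $(1,b_0)$.

Consequently, for every $\Sigma>0$, the form $B$ of $F(\Sigma,\cdot)$ is non-degenerate on $\mathcal P_2$ and has exactly $d$ negative eigenvalues.

*Step 7: the scalar case maximises $C_2$.* We prove that
$$C_2\le\Lambda_2(F)\qquad\text{for all }\Sigma>0\text{ and all }b. \tag{14}$$
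By Ehrhard's inequality, $h=\Phi^{-1}(f)$ is concave in $b$. This is equivalent to $P\ge(J_1/\phi)\,aa^{\mathrm T}$, with $J_1$ and $\phi$ evaluated at $h$. Hence $a^{\mathrm T}P^{-1}a\le\phi/J_1$, and (6) gives
$$C_1=\frac{1-a^{\mathrm T}P^{-1}a}{f}\ge\frac h{J_1}=\Lambda_1(f). \tag{15}$$

Let $q_\ell=D_\ell p_2$. Differentiating the definition of $p_2$ gives $B(q_\ell,q)=-(D_\ell B)(p_2,q)$ for $q\in\mathcal P_2$. By (10), this vanishes for $q\in\mathcal P_1$, since $(\xi_\ell^{\mathrm T}\zeta)q$ vanishes at the origin. So $q_\ell\in\mathcal P_1^\perp$.

As in Step 4, $DC_2=-(DB)[p_2]$ and $D_\ell^2C_2=-(D_\ell^2B)[p_2]+2B[q_\ell]$. Therefore
$$\Box C_2=-\sum_\ell B[q_\ell]\le0,\qquad D_\ell C_2=q_\ell(0)=B(q_\ell,p_2-p_1).$$
Moreover, $p_2-p_1\in\mathcal P_1^\perp$ and $B[p_2-p_1]=C_2-C_1$. The Cauchy–Schwarz inequality on the positive definite space $\mathcal P_1^\perp$ yields
$$\sum_\ell(D_\ell C_2)^2\le-(C_2-C_1)\,\Box C_2. \tag{16}$$

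Extend $\Lambda_2^{-1}$ by the value 1 on $(-\infty,1]$, and set $G=\Lambda_2^{-1}(C_2)$ and $Z=\max(0,f-G)$. The function $Z$ is continuous, with $0\le Z\le f$. Where $Z>0$, the function $G$ is smooth, and $C_1\ge\Lambda_1(f)\ge\Lambda_1(G)$ by (15). There, (16) and (8) give
$$\Box C_2\le-\frac{\Lambda_2'(G)^2}{\Lambda_2(G)-\Lambda_1(G)}\sum_\ell(D_\ell G)^2=-\tfrac12\Lambda_2''(G)\sum_\ell(D_\ell G)^2 .$$
By the chain rule, this says $\Lambda_2'(G)\,\Box G\le0$. Thus $\Box G\ge0$ and $\Box Z\le0$ wherever $Z>0$.

Let $\bar Z\ge0$ be the bounded solution of $\Box\bar Z=0$ with $\bar Z(0,\cdot)=Z(0,\cdot)$. For $\eta>0$, consider
$$Z-\bar Z-\eta\big(|b|^2+(1+\operatorname{tr}T)t\big).$$
If this function were positive somewhere, it would attain a positive maximum at a point with $t>0$ and $Z>0$. Its image under $\Box$ would be non-negative there, and also at most $-\eta$. Hence $Z\le\bar Z$, that is,
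$$Z(1,b)\le\mathbb E\,Z(0,b-x),\qquad x\sim\mathcal N(0,\Sigma-\varepsilon I). \tag{17}$$

The left-hand side does not depend on $\varepsilon$. Let $\varepsilon\to0$. If some $b_i<0$, then $Z(0,b)\le F(\varepsilon I,b)\to0$. If all $b_i>0$, the product basis of Step 1 gives, with $\Lambda_{-1}=0$,
$$C_2(0,b)=\sum_{\nu_1+\dots+\nu_d\le2}\ \prod_i(\Lambda_{\nu_i}-\Lambda_{\nu_i-1})\big(\Phi(b_i/\sqrt\varepsilon)\big)\longrightarrow1,$$
so $G(0,b)\to1$ and $Z(0,b)\to0$. The Gaussian densities in (17) converge in $L^1$, so dominated convergence gives $Z(1,\cdot)=0$. This is (14).

*Step 8: counting eigenvalues.* Suppose $h>0$ and put $\delta=h\phi(h)/(1+h^2)>0$, so that $1/\Lambda_2(F)=F+\delta$. Define $B_\theta[q]=B[q]-\theta q(0)^2$. In any basis,
$$\det B_\theta=(1-\theta C_2)\det B.$$
By (14), this is non-zero for $0\le\theta<F+\delta$. For these $\theta$, the form $B_\theta$ is therefore non-degenerate with exactly $d$ negative eigenvalues. By continuity, $B_{F+\delta}$ has at most $d$.

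Identify a direction $(A,v)$ in the variables $(\Sigma,b)$ with $p=\frac12\zeta^{\mathrm T}A\zeta+v^{\mathrm T}\zeta$. By the heat equation, the first and second derivatives of $F$ in this direction are $B(p,1)$ and $B[p]$. The Hessian of $h^2$ is thus
$$Q[p]=\frac{2h}{\phi(h)}\Big(B[p]+\frac{B(p,1)^2}\delta\Big). \tag{18}$$
Completing the square gives
$$B_{F+\delta}[p+\kappa]=\frac{\phi(h)}{2h}Q[p]-\delta\Big(\kappa-\frac{B(p,1)}\delta\Big)^2 .$$
Hence $Q$ has at most $d-1$ negative eigenvalues. By (6), it is negative definite on the $(d-1)$-dimensional space $V=\{v^{\mathrm T}\zeta:\ a^{\mathrm T}v=0\}$. ∎

**Proof of Theorem 2.** First let $\Sigma>0$ and $\tau>0$. Since $\log F$ is strictly concave in $b$, the minimiser in (1) is unique. It is characterised by $F=\Phi(\sqrt\tau)$ and $a=\nu c$ with $\nu>0$. The Jacobian of this system in $(b,\nu)$ is invertible because $P>0$. The minimiser therefore depends smoothly on $(\Sigma,\tau)$, and it satisfies $c=\nu'\nabla_b(h^2)$ with $\nu'>0$.

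Let $b(t)$ be the minimiser along a line $(\Sigma+tA,\tau+t\dot\tau)$, and put $p=\frac12\zeta^{\mathrm T}A\zeta+\dot b^{\mathrm T}\zeta$. Differentiating $h^2=\tau+t\dot\tau$ twice gives
$$\ddot m_c=c^{\mathrm T}\ddot b=-\nu'Q[p].$$
For $v\perp c$, the identity $v^{\mathrm T}\nabla_b(h^2)=0$ holds along the line. Its derivative shows that $p$ is $Q$-orthogonal to $V$. If $Q[p]<0$, then $Q$ would be negative definite on the $d$-dimensional space $V\oplus\mathbb Rp$, contrary to Theorem 1. Hence $\ddot m_c\le0$.

For strictness, let $\dot\tau=0$ and $A\ne0$, so that $B(p,1)=0$. Choose $\theta\in(F,F+\delta)$. By (6), $B_\theta$ is negative definite on the $d$-dimensional space $\mathcal P_0\oplus V$. By Step 8, it is positive definite on the $B_\theta$-orthogonal complement, which contains $p$. Thus $B[p]>0$, and $\ddot m_c<0$ by (18).

We now pass to (2). Any non-empty, closed, convex, upward closed set $S\subset[0,\infty)^d$ satisfies
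$$S=\{b:\ c^{\mathrm T}b\ge\min_{b'\in S}c^{\mathrm T}b'\ \text{ for all }c\text{ with positive entries}\}. \tag{19}$$
Indeed, a strictly separating vector has non-negative entries, and it still separates after a small increase of all its entries. Both sides of (2) are sets of this kind, since sums of closed subsets of $[0,\infty)^d$ are closed. So (2) is equivalent to the concavity inequality for all $c$. It therefore holds when all $\Sigma_j>0$ and $\tau_j>0$.

In the general case, let $\Sigma=\sum_j\lambda_j\Sigma_j$, $\tau=\sum_j\lambda_j\tau_j$, $b\in S(\Sigma,\tau)$ and $\eta>0$. For $x\sim\mathcal N(0,\Sigma)$,
$$\mathbb P\big(\max_i(x_i-b_i)<\eta\big)>\Phi(\sqrt\tau).$$
This is clear if $F(\Sigma,b)=1$. Otherwise, the maximum takes values in $(0,\eta)$ on a non-empty relatively open subset of the support of $x$.

It follows that $b+\eta\mathbf 1\in S(\Sigma+\varepsilon I,\tau+\varepsilon)$ for some $\varepsilon\in(0,\eta)$. Thus $b+\eta\mathbf 1=\sum_j\lambda_jb^j$ with $b^j\in S(\Sigma_j+\varepsilon I,\tau_j+\varepsilon)$. These vectors are non-negative, hence bounded as $\eta\to0$. The function $F$ is jointly upper semicontinuous by the portmanteau theorem, so their subsequential limits lie in $S(\Sigma_j,\tau_j)$. This proves (2), and with it concavity on the closed domain. ∎

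**Proof of Theorem 3.** For all weights, concavity and scaling give
$$m_c\Big(\sum_j\Sigma_j,\tau\Big)\ge\sum_j\lambda_jm_c(\Sigma_j/\lambda_j,\tau)=\sum_j\sqrt{\lambda_j}\,m_c(\Sigma_j,\tau).$$
Take the supremum over the weights. If $\tau>0$ and all $\Sigma_j>0$, it is attained at $\lambda_j\propto m_c(\Sigma_j,\tau)^2$. By strict concavity, equality then forces all the matrices $\Sigma_j/\lambda_j$ to coincide. The converse follows from scaling. ∎

**Proof of Theorem 4.** Write $K$ as a countable intersection
$$K=\bigcap_{i\ge1}\Big\{\sum_ju_{ij}^{\mathrm T}x_j\le b_i\Big\}.$$
For each $d$, let $\Sigma_j^d$ be the Gram matrix of the vectors $u_{ij}/\sqrt{\lambda_j}$, $i\le d$. Then $(b_i)_{i\le d}\in S(\sum_j\lambda_j\Sigma_j^d,\sum_j\lambda_j\tau_j)$. By (2),
$$b_i=\sum_j\lambda_jb_i^{j,d}\quad(i\le d),\qquad b^{j,d}\in S(\Sigma_j^d,\tau_j).$$
Since $0\le b_i^{j,d}\le b_i/\lambda_j$, a diagonal subsequence converges to numbers $b_i^j$ for all $i$ and $j$. Dropping constraints preserves safety, and the sets $S$ are closed. Hence $(b_i^j)_{i\le d}\in S(\Sigma_j^d,\tau_j)$ for every $d$. By continuity from above,
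$$K_j=\bigcap_{i\ge1}\{u_{ij}^{\mathrm T}x_j\le\sqrt{\lambda_j}\,b_i^j\}$$
has measure at least $\Phi(\sqrt{\tau_j})$. If $x_j\in K_j$ for all $j$, then $\sum_j\sqrt{\lambda_j}\,u_{ij}^{\mathrm T}x_j\le\sum_j\lambda_jb_i^j=b_i$, which is the inclusion.

For sharpness, a closed convex set of measure at least $\Phi(\sqrt{\tau_j})$ contains the centred ball of radius $\sqrt{\tau_j}$, by separation. Fix unit vectors $e_j\in\mathbb R^{n_j}$. Every admissible product then contains the point $(\sqrt{\lambda_j\tau_j}\,e_j)_j$. If its norm exceeds $\sqrt\tau$, some half-space of measure $\Phi(\sqrt\tau)$ excludes it. ∎

**Proof of Remark 2.** For (a), apply Theorem 4 to $\{(x_j)_j:\ \sum_j\sqrt{\lambda_j}\,x_j\in K\}$, which has measure $\mu(K)$.

For (b), take $\lambda_2=\varepsilon$, $\tau_2=r^2/\varepsilon$ and $\tau_1=\tau-r^2$. Then $\sqrt\varepsilon K_2$ contains the centred ball of radius $r$. The set in (b), dilated by $(1-\varepsilon)^{-1/2}$, therefore contains $K_1$ and has measure at least $\Phi(\sqrt{\tau-r^2})$. Let $\varepsilon\to0$. ∎

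**Proof of Theorem 5.** Let $h_0=h(\Sigma_0,b)>0$ and $c=g_b$. By log-concavity, $b$ attains $m_c(\Sigma_0,h_0^2)$. Differentiating $F=\Phi(\sqrt\tau)$ along the minimiser gives $\nabla_\Sigma m_c=-\frac12H_b$ and $\partial_\tau m_c=\phi(h_0)/(2h_0)$ at this point. By Theorem 2,
$$m_c(\Sigma,\tau)\le c^{\mathrm T}b-\tfrac12\operatorname{tr}[H_b(\Sigma-\Sigma_0)]+\frac{\phi(h_0)}{2h_0}(\tau-h_0^2). \tag{20}$$
Now take $\tau=\Phi^{-1}(1-\beta)^2$. Every positive price vector is a positive multiple of $g_b$, where $b$ is its minimiser at $(\Sigma_0,\tau)$. So (3) and (20) give $m_c(\Sigma,\tau)\le-c^{\mathrm T}\bar y$ for all such $c$, and (19) proves (a).

At $\Sigma=\Sigma_0$, the inequalities (3) describe supporting half-spaces of $S(\Sigma_0,\tau)$. Together with (a), this proves (b).

For (c), let $(\bar y,\Sigma)$ belong to such a convex set, and let $F(\Sigma_0,b)=1-\beta$. The segment from $(-b,\Sigma_0)$ to $(\bar y,\Sigma)$ is safe, and it starts at probability exactly $1-\beta$. The initial derivative of the probability along it is thus non-negative, which is (3). ∎

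**Proof of Proposition 1.** Differentiating $F(s^2\Sigma_0,sb)=F(\Sigma_0,b)$ at $s=1$ gives $\operatorname{tr}(H_b\Sigma_0)=-c^{\mathrm T}b$. Apply (20) to $s^2\Sigma$. For all $s>0$,
$$2s\,m_c(\Sigma,\tau)\le-s^2\operatorname{tr}(H_b\Sigma)+\Big[c^{\mathrm T}b+\frac{\phi(h_0)}{h_0}(\tau-h_0^2)\Big].$$
Since $m_c\ge0$, both coefficients on the right are non-negative. Dividing by $s$ and taking the infimum over $s$ gives (4). ∎

**Proof of Theorem 6.** Let $\tau=\Phi^{-1}(1-\beta/N)^2$. Applying (2) to the matrices $\Sigma_j/\lambda_j^2$ gives
$$S\Big(\sum_j\Sigma_j/\lambda_j,\tau\Big)\subset\sum_jS(\Sigma_j,\tau).$$
Hence $-\bar y=\sum_jb^j$ with $\mathbb P(x_j\preceq b^j)\ge1-\beta/N$. These $N$ events hold together with probability at least $1-\beta$, and they imply $y\preceq0$.

For equality, we use the classical tail coupling [17]. Take $d=1$, $\Sigma_1=\Sigma_2=1$ and $\lambda_1=\lambda_2=1/2$. Let $z(u)=\Phi^{-1}(1-u)$ and $\bar y=-2z(\beta/2)$. For $u$ uniform on $(0,1)$, put $x_1=z(u)$. Put $x_2=z(\beta-u)$ if $u<\beta$, and $x_2=z(u)$ otherwise. Both variables are standard normal. As $z$ is decreasing, and strictly convex on $(0,1/2)$, the events $\{y>0\}$ and $\{u<\beta\}$ coincide almost surely. ∎

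## References

[1] L. Blackmore, M. Ono, and B. C. Williams. Chance-constrained optimal path planning with obstacles. *IEEE Transactions on Robotics*, 27(6), 2011.

[2] G. Rapakoulias and P. Tsiotras. Discrete-time optimal covariance steering via semidefinite programming. In *IEEE Conference on Decision and Control*, 2023.

[3] T. Caleb, R. Armellin, and S. Lizy-Destrez. Chance constraints transcription and failure risk estimation for stochastic trajectory optimisation. arXiv:2502.15949, 2025.

[4] C. B. Fogarty. Gaussian comparison above the median. arXiv:2607.06874, 2026.

[5] O. Ditlevsen. Generalized second moment reliability index. *Journal of Structural Mechanics*, 7(4), 1979.

[6] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum (Szeged)*, 32, 1971.

[7] J. Pilipovsky and P. Tsiotras. Covariance steering with optimal risk allocation. arXiv:2009.09554, 2020.

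[8] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

[9] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

[10] A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.

[11] S. J. Julier and J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In *American Control Conference*, 1997.

[12] P. McMullen. On simple polytopes. *Inventiones Mathematicae*, 113, 1993.

[13] V. A. Timorin. An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Mathematical Surveys*, 54(2), 1999.

[14] R. S. Hamilton. Three-manifolds with positive Ricci curvature. *Journal of Differential Geometry*, 17, 1982.

[15] C. Borell. The Ehrhard inequality. *Comptes Rendus Mathématique*, 337(10):663–666, 2003.

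[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[17] L. Rüschendorf. Random variables with maximum sums. *Advances in Applied Probability*, 14(3), 1982.
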